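\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\e}{\mathbf{e}}

\title{\bf Almost All Tensors of Order at Least Four Are $Q$ Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic tensor complementarity problem whose tensor has independent standard normal entries. Such a tensor is almost surely an $R_0$ tensor. For every fixed order $m\ge4$, we prove that the absolute value of its degree tends to infinity in probability with the dimension $n$. Hence, with probability tending to one, the problem has a nonempty compact solution set simultaneously for all vectors $q$ and all polynomial perturbations of lower degree. Matrices behave in the opposite way: a Gaussian matrix is a $Q$ matrix with probability at most $4/\sqrt n$. The case $m=3$ is left open.
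\end{abstract}

\section{Introduction}

Complementarity problems are a common form of optimality conditions and equilibrium models \cite{CPS}, and their data are often uncertain. Chen and Fukushima \cite{CF} treated stochastic linear complementarity problems by minimizing the expected residual. Fang, Chen and Fukushima \cite{FCF} tied the existence of minimizers to stochastic $R_0$ matrices, and Che, Qi and Wei \cite{CQW} carried this theory over to tensors. A minimizer of the residual need not be a solution, however, even for a single realization of the data. We ask whether the realized problems have solutions.

The tensor complementarity problem (TCP) arises, for example, from multilinear games \cite{HQ}. A tensor is a $Q$ tensor if its TCP is solvable for every vector $q$. The usual sufficient conditions impose structure on the tensor, such as positive definiteness \cite{CQW16}, the $R$ property \cite{SQ} or exceptional regularity \cite{WHB}. Gowda \cite{Gowda} assigned a degree to every $R_0$ tensor and proved that a nonzero degree implies solvability, even after terms of lower degree are added. He showed that $R$ tensors have degree one. (The last section of \cite{CQW} quotes this for all $R_0$ tensors, but \cite[Example 1]{Gowda} has degree $-1$.) These results do not tell whether $Q$ tensors are the rule or the exception.

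Random complementarity problems have mostly been studied through expectations; see Todd \cite{Todd} and Megiddo \cite{Megiddo} for linear problems and McLennan \cite{McLennan} for games. The closest results on typical behavior concern Gaussian polynomial equations on the whole sphere. Shub and Smale \cite{SS} computed the expected number of zeros, and Wschebor \cite{Wschebor} and Subag \cite{Subag} proved concentration in high dimension. Montanari and Subag \cite{MS} treated underdetermined systems with constant terms. Two further difficulties arise here. Nonnegative vectors typically have inner products bounded away from zero, so the values of a random polynomial at two candidate solutions stay correlated. Moreover, the degree is a signed count, and exponentially many terms could cancel. Our contributions are the following.
\begin{enumerate}[(1)]
\item For fixed $m\ge4$, we show that a Gaussian tensor has exponentially many almost complementary vectors with probability tending to one (Theorem \ref{thm:many}).
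\item We prove an anti-concentration lemma for signed sums of correlated Gaussian threshold functions, and deduce that $\sup_k\PP\{\deg\A=k\}\to0$ (Theorem \ref{thm:main}).
\item We conclude that the proportion of $Q$ tensors tends to one for every fixed order $m\ge4$, and that the conclusion extends to the stochastic polynomial complementarity problems proposed in \cite{CQW} (Corollary \ref{cor:main}). For $m=2$ the proportion tends to zero (Proposition \ref{prop:matrix}). We do not settle the case $m=3$.
\end{enumerate}

Throughout, $m$ is the order, $n$ is the dimension and $d=m-1$. The order is fixed and $n\to\infty$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The letters $c,C$ denote positive constants that depend only on $d$ and on their subscripts, and may change from line to line.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\#S$ for the cardinality of $S$, and $z^\pm=\max(\pm z,0)$. Minima and maxima of vectors are taken componentwise. For nonempty $S\subseteq\{1,\dots,n\}$, the set of unit vectors in $\R^n_+$ with support exactly $S$ is $\Sigma_S$. The centered Gaussian density with covariance $V$ is $\varphi_V$.

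Section \ref{sec:model} describes the model and the results that we quote. Section \ref{sec:almost} expresses the degree through almost complementary vectors and shows that these are rarely close to each other. Section \ref{sec:many} bounds their number from below. Section \ref{sec:Q} proves the main theorem, and Section \ref{sec:end} lists open questions.

\section{Stochastic tensor complementarity problems with Gaussian data}\label{sec:model}

Let $T_{m,n}$ be the space of real tensors of order $m$ and dimension $n$. For $\A\in T_{m,n}$, put
\[
F(x)=\A x^{m-1},\qquad F_i(x)=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}=\langle\A_i,x^{\otimes d}\rangle ,
\]
where $\A_i$ is the $i$th slice of $\A$. For a polynomial map $f$ and $q\in\R^n$, the problem ${\rm PCP}(f,q)$ asks for $x$ with
\[
x\in\R^n_+,\qquad f(x)+q\in\R^n_+,\qquad \langle x,f(x)+q\rangle=0 .
\]
The case $f=F$ is ${\rm TCP}(\A,q)$.

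\begin{definition}[\cite{SQ,Gowda}]
$\A$ is an $R_0$ tensor if $0$ is the only solution of ${\rm TCP}(\A,0)$. Its degree $\deg\A$ is then the Brouwer degree of $\Phi(x)=\min(x,F(x))$ at the origin. $\A$ is a $Q$ tensor if ${\rm TCP}(\A,q)$ is solvable for every $q$. It is a strong $Q$ tensor if ${\rm PCP}(F+h,q)$ has a nonempty compact solution set for every $q$ and every polynomial map $h$ of degree less than $d$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{Gowda}}]\label{thm:gowda}
An $R_0$ tensor of nonzero degree is a strong $Q$ tensor.
\end{theorem}

From now on $\A=\A(\omega)$ is a \emph{Gaussian tensor}: its entries are independent standard normal variables. Thus $F_1,\dots,F_n$ are independent and $\E F_i(x)F_i(x')=\langle x,x'\rangle^d$. The properties above are invariant under positive scaling of $\A$, so their probabilities are proportions of the unit sphere of $T_{m,n}$.

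We use four standard facts.
\begin{enumerate}[(G1)]
\item A Gaussian tensor of fixed order, with all dimensions at most $n$, has norm at most $C\sqrt n$ as a multilinear form, with probability at least $1-e^{-n}$. This is the usual net argument.
\item For a standard Gaussian vector $\Gamma$ and a Borel set $\mathbb G$, we have $\PP\{\Gamma\in\mathbb G\}\,\PP\{{\rm dist}(\Gamma,\mathbb G)\ge u\}\le e^{-u^2/4}$ \cite{Ledoux}.
\item Let $f$ be a smooth Gaussian field on a Riemannian manifold of dimension $k$, with nondegenerate values in $\R^k$ of density $p_u$. For measurable $w\ge0$, the Kac--Rice formula \cite[Chapter 6]{AW} states that
\[
\E\sum_{f(u)=0}w(u)=\int w(u)\,p_u(0)\,\E\{|\det f'(u)|\mid f(u)=0\}\,du .
\]
\item If independent, identically distributed vectors have a nonsingular covariance and some partial sum has a bounded density, then the densities of their normalized sums converge uniformly to the Gaussian density \cite[Theorem 19.1]{BR}.
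\end{enumerate}

\section{Almost complementary vectors}\label{sec:almost}

\subsection{A formula for the degree}

The following term is borrowed from Lemke's method \cite{CPS}.

\begin{definition}
A unit vector $x\in\R^n_+$ is almost complementary if $x_n>0$ and $\min(x_i,F_i(x))=0$ for all $i<n$. The set of these vectors is $\X$.
\end{definition}

The set $\X$ does not depend on the last slice $\A_n$.

\begin{lemma}\label{lem:degree}
Almost surely $\A$ is an $R_0$ tensor and $\X$ is finite. There are signs $\chi(x)=\pm1$, depending only on $\A_1,\dots,\A_{n-1}$, such that
\begin{equation}\label{eq:degree}
\deg\A=\sum_{x\in\X}\chi(x)\,1_{\{F_n(x)>0\}} .
\end{equation}
\end{lemma}

\begin{proof}
For $x\ne0$ the linear map $\A\mapsto F(x)$ is onto. By the parametric form of Sard's theorem, almost surely $0$ is a regular value of $(F_i)_{i\in U}$ on $\Sigma_S$, for all $S$ and $U$. In particular, this map has no zero when $\#U\ge\#S$. Taking $U=S$ gives the $R_0$ property.

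If $x\in\X$ has support $S$, it follows that $F_i(x)>0$ for $i\notin S$. Near $x$ we therefore have $\Phi_i=F_i$ for $i\in S\setminus\{n\}$, and $\Phi_i$ is the $i$th coordinate for $i\notin S$. By regularity, $(\Phi_1,\dots,\Phi_{n-1})$ is a local diffeomorphism from the unit sphere to $\R^{n-1}$ at $x$. Hence the semialgebraic set $\X$ is discrete, and so finite. Let $\chi(x)$ be the orientation sign of this diffeomorphism, with $\R^{n-1}$ oriented as the tangent space of the sphere at $(0,\dots,0,1)$.

The number $\deg\A$ is the degree of the map $\Phi/|\Phi|$ of the sphere. The preimages of $(0,\dots,0,1)$ are the points $x\in\X$ with $F_n(x)>0$, and the local degree at such a point is $\chi(x)$.
\end{proof}

In particular, $\A(\cdot)$ is a stochastic $R_0$ tensor in the sense of \cite{CQW} for every $m\ge2$.

\subsection{An upper bound for close pairs}

The next proof adapts the two-point computation on the sphere \cite{Wschebor,Subag} to vectors with different supports.

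\begin{lemma}\label{lem:pairs}
For $0<\beta<1$ and all sufficiently small $\eta>0$,
\[
\E\sum_{\substack{x,x'\in\X\\ 0<|x-x'|<\eta}}|x-x'|^{-\beta}\le C_{\beta,\eta}\,n^Ce^{C\eta n}\Big(\frac{1+\sqrt d}{2}\Big)^n .
\]
\end{lemma}

\begin{proof}
Fix supports $S,S'$ containing $n$, and put $j=\#(S\cap S')$ and $l=\#(S\triangle S')$. We may assume $j+l\ge2$. A pair of points of $\X$ in $\Sigma_S\times\Sigma_{S'}$ solves
\begin{equation}\label{eq:system}
F_i(x)=0\quad(i\in S\setminus\{n\}),\qquad F_i(x')=0\quad(i\in S'\setminus\{n\}).
\end{equation}
These are $2(j-1)+l$ equations on a manifold of the same dimension. The pair also satisfies $F_i(x)\ge0$ for $i\notin S\cup S'$. These inequalities involve other slices and contribute a factor $2^{-(n-j-l)}$. We apply (G3) on the set where $t=|x-x'|\in(0,\eta)$.

Since $\langle x,x'\rangle=1-t^2/2$, the density of the left-hand sides of \eqref{eq:system} at zero is
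\begin{equation}\label{eq:density}
(2\pi)^{-(j-1)-l/2}\big(1-\langle x,x'\rangle^{2d}\big)^{-(j-1)/2}
\le e^{C\eta n}(2\pi)^{-(j-1)-l/2}(d\,t^2)^{-(j-1)/2}.
\end{equation}

The Jacobian has two diagonal blocks, of sizes $\#S-1$ and $\#S'-1$. Given \eqref{eq:system}, each block has independent centered Gaussian rows with covariance at most $dI$. The square of a determinant is a positive semidefinite quadratic form in each row. Hence its conditional mean is at most $k!\,d^k$ for a block of size $k$. By the Cauchy--Schwarz inequality, the conditional mean of the absolute Jacobian determinant is at most
\begin{equation}\label{eq:det}
d^{\,j-1+l/2}\sqrt{(\#S-1)!\,(\#S'-1)!}\le d^{\,j-1+l/2}\sqrt{(j-1)!\,(j-1+l)!}\,.
\end{equation}
If $l=0$, the rows of a block have a common covariance matrix, and the mean square of the block's determinant is $(j-1)!$ times the determinant of this matrix. By Taylor's formula along the arc from $x$ to $x'$, the conditional variance of a row in the direction of the arc is at most $Ct^2$. So \eqref{eq:det} gains a factor $Ct^2$ when $l=0$.

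Write $x=\sqrt{1-|u|^2}\,y+u$ and $x'=\sqrt{1-|u'|^2}\,\exp_y(h)+u'$. Here $y\in\Sigma_{S\cap S'}$, the vector $h$ is tangent to $\Sigma_{S\cap S'}$ at $y$, and $u,u'$ are supported on $S\setminus S'$ and $S'\setminus S$. The volume element is at most $C\,dy\,du\,du'\,dh$. The norm $R$ of $(u,u',h)\in\R^{j-1+l}$ satisfies $e^{-C\eta}R\le t\le e^{C\eta}R$. By Stirling's formula, the unit sphere of $\R^k$ has area $\omega_k\le n^C(2\pi)^{k/2}/\sqrt{k!}$ for $1\le k\le n$. Integration over $y$ and over the direction of $(u,u',h)$ gives $2^{-j}\omega_j\omega_{j-1+l}$. Up to $n^C$, the product $\omega_j\omega_{j-1+l}$ cancels the factorials and the powers of $2\pi$ in \eqref{eq:density} and \eqref{eq:det}.

The radial integral is $\int_0^{2\eta}R^{l-1-\beta}dR$ if $l\ge1$, and $\int_0^{2\eta}R^{1-\beta}dR$ if $l=0$. Both are at most $C_{\beta,\eta}(2\eta)^l$. Thus $(S,S')$ contributes at most
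\[
C_{\beta,\eta}\,n^Ce^{C\eta n}\,2^{-n}(\sqrt d)^{j}(4\eta\sqrt d)^l .
\]
The sum of $(\sqrt d)^{j}(4\eta\sqrt d)^l$ over all pairs of subsets is $(1+\sqrt d+8\eta\sqrt d)^n$, and the lemma follows.
\end{proof}

\section{A lower bound for the number of almost complementary vectors}\label{sec:many}

In this section $d\ge3$. We look for approximate solutions of $F(x)=w$, where $x$ and $w$ are multiples of the positive and negative parts of one Gaussian vector. Two independent choices of $x$ have inner product close to $\rho=1/\pi$. We expand $F$ around their common component, condition on the terms that bias all choices alike, and use a second moment argument for the rest.

\subsection{Two inequalities}

Put
\[
\rho=\frac1\pi,\qquad \xi_k=\binom dk\rho^{d-k}(1-\rho)^k,\qquad \sigma_j^2=\sum_{k\ge j}\xi_k,\qquad \theta_j(r)=\sigma_j^{-2}\sum_{k\ge j}\xi_kr^k .
\]
The binomial tails $\sigma_j^2$ increase with $d$. Their values at $d=3$ give
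\begin{equation}\label{eq:tails}
\sigma_2^2\ge1-3\rho^2+2\rho^3>\tfrac34,\qquad \sigma_3^2\ge(1-\rho)^3>\tfrac14 .
\end{equation}
For $-\frac12\le r<1$ and independent standard normal variables $g,g'$, define
\[
\kappa=\frac{r}{1-\rho+\rho r}\in(-1,1),\qquad \alpha=1-\kappa\big(\rho+(1-\rho)r\big),\qquad \zeta=\E e^{\kappa(gg')^+},
\]
and $H(r)=(\alpha\zeta)^2$. Since $\kappa(1-\rho)=r(1-\kappa\rho)$, we have $\alpha=(1-\kappa\rho)(1-r^2)>0$.

\begin{lemma}\label{lem:H}
We have $H(r)\le1-r^2$, and $H(r)/(1-r^2)\to1-\rho$ as $r\to1$.
\end{lemma}

\begin{proof}
Let $\phi$ be a uniform angle, $V=(\sin\phi)^+$ and $U=\rho+(1-\rho)\sin\phi$. The function $f(u)=1/(1-\kappa u)$ is convex on $[-1,1]$, and polar coordinates give $\zeta=\E f(V)$. We have $\E U=\E V=\rho$, and $U\ge V$ whenever $V>0$. Hence
\[
\E f(U)-\E f(V)\ge\E\{f'(V)(U-V)\}=\E\{(f'(V)-f'(0))(U-V)\}\ge0 .
\]
As $1-\kappa U=(1-\kappa\rho)(1-r\sin\phi)$, we obtain $\zeta\le(1-\kappa\rho)^{-1}(1-r^2)^{-1/2}$, which is the inequality. As $r\to1$, we have $\zeta=(1-\kappa^2)^{-1/2}+O(1)$, and both $\alpha$ and $1-\kappa^2$ are asymptotic to $(1-\rho)(1-r^2)$.
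\end{proof}

The exponent of our second moment will be one quarter of
\[
\Psi=\log H(r)+\log H(s)+\Lambda,\qquad
\Lambda=-2\log(1-\theta^2)+\frac{\theta(s-\theta)}{1-\theta^2}+\frac45\,\frac{|\tilde\theta|}{1+|\tilde\theta|}.
\]

\begin{lemma}\label{lem:Psi}
Let $r,s\in[-\frac12,1)$, $|\theta|\le\theta_1(|r|)$ and $|\tilde\theta|\le\theta_2(|r|)$.
\begin{enumerate}[{\rm(i)}]
\item We have $\Psi\le-r^2/200$.
\item If $r\to1$ and $\theta\to1$, then $\limsup\Psi<0.3-\log d$, uniformly in $s$ and $\tilde\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=(1-s^2)/(1-\theta^2)$ and $W=\log Y+\theta(s-\theta)/(1-\theta^2)$. Then
\begin{equation}\label{eq:split}
\Psi=\log\frac{H(r)}{1-r^2}+\log\frac{H(s)}{1-s^2}-\log\frac{1-\theta^2}{1-r^2}+W+\frac45\,\frac{|\tilde\theta|}{1+|\tilde\theta|}.
\end{equation}
Let $b=1-\theta^2/2$. We use $\log Y\le bY-1-\log b$, maximize the resulting quadratic function of $s$, and then use $b-1-\log b\le(1-b)^2/(2b)$. This gives
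\begin{equation}\label{eq:W}
W\le\frac{\theta^2(1-\theta^2)}{4b}+b-1-\log b\le\frac{\theta^2(1-\theta^2)}{4b}+\frac{\theta^4}{8b}=\frac{\theta^2}{4}.
\end{equation}

(i) The first two terms of \eqref{eq:split} are nonpositive. After dropping them we may assume $r\ge0$. Put $v=(1+r)^2/4$ and $u=r^2(3+r)/4\le1$. By \eqref{eq:tails},
\[
|\theta|\le\tfrac14r+\tfrac12r^2+\tfrac14r^3=rv,\qquad |\tilde\theta|\le\tfrac34r^2+\tfrac14r^3=u .
\]
Since $r\le v\le(3+r)/4$ and $1-v=(1-r)(3+r)/4$, we have $\theta^2\le uv$ and
\[
\frac{1-\theta^2}{1-r^2}\ge1+r^2\,\frac{(1-v)(1+v)}{(1-r)(1+r)}\ge1+u .
\]
With $\log(1+u)\ge2u/(2+u)$ and \eqref{eq:W}, it follows that
\[
\Psi\le-u\Big(\frac{2+6u}{5(1+u)(2+u)}-\frac v4\Big).
\]
The first fraction is at least $\frac15$ for $0\le u\le1$, and at least $\frac4{15}$ for $\frac12\le u\le1$. If $r\le\frac34$, the bracket is at least $\frac15-\frac{49}{256}>\frac1{150}$. If $r>\frac34$, then $u>\frac12$ and the bracket is at least $\frac4{15}-\frac14=\frac1{60}$. As $u\ge\frac34r^2$, (i) follows.

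(ii) Since $\theta_1'(1)\ge d(1-\rho)$, the lower limit of $(1-\theta^2)/(1-r^2)$ is at least $d(1-\rho)$. Pass to a subsequence along which $s$ converges. If the limit is less than one, then $Y\to\infty$. The inequality $2\theta(s-\theta)\le s^2-\theta^2$ then gives $W\le\log Y+(1-Y)/2\to-\infty$. If $s\to1$, then Lemma \ref{lem:H}, \eqref{eq:split} and \eqref{eq:W} give
\[
\limsup\Psi\le\log\frac{1-\rho}{d}+\frac14+\frac25<0.27-\log d. \qedhere
\]
\end{proof}

\subsection{A family of candidates}

Put $\delta=n^{-20}$ and $\varepsilon=\delta^4$, and let $\gamma$ be the standard Gaussian measure on $\R^n$. Let $\T_0$ consist of the vectors $z$ that have exactly $\lceil n/2\rceil$ positive coordinates, including $z_n$, and satisfy
\begin{equation}\label{eq:T0}
\Big|\sum_iz_i^\pm-\frac n{\sqrt{2\pi}}\Big|\le\varepsilon,\qquad \Big||z^\pm|^2-\frac n2\Big|\le\varepsilon,\qquad \min_i|z_i|\ge n^{-3}.
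\end{equation}

We claim that $\gamma(\T_0)\ge n^{-C}$. The condition on the signs has probability at least $c/\sqrt n$. For three standard normal variables, $\sum g_i$ and $\sum g_i^2-\frac13(\sum g_i)^2$ are independent with bounded densities. So $(\sum|g_i|,\sum g_i^2)$ has a bounded density, and (G4) applies. Given the signs, the four conditions on sums in \eqref{eq:T0} therefore have probability at least $c\varepsilon^4/n^2$. Given also the value of one coordinate, they have probability at most $C\varepsilon^4/n^2$. Hence the last condition removes only a fraction $O(n^{-2})$, which proves the claim.

Let $\e=n^{-1/2}(1,\dots,1)$. For $z\in\T_0$, let $y$ and $\tilde y$ be the normalized projections of $z^+$ and $z^-$ onto $\e^\perp$. With $w_0=\frac12\sigma_1\sqrt{n\rho/(1-\rho)}$, define
\begin{equation}\label{eq:xw}
\begin{split}
x&=\frac{z^+}{|z^+|}=\sqrt\rho\,\e+\sqrt{1-\rho}\,y+O(\varepsilon),\\
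w&=\frac{\sigma_1\sqrt n}{2\sqrt{1-\rho}}\,\frac{z^-}{|z^-|}=w_0\e+\frac{\sigma_1\sqrt n}{2}\,\tilde y+O(\varepsilon\sqrt n).
\end{split}
\end{equation}
Expanding each argument of $\A$ along $\e$ and $\e^\perp$ gives
\[
F\big(\sqrt\rho\,\e+\sqrt{1-\rho}\,y\big)=\sum_{k=0}^d\sqrt{\xi_k}\,B_ky^k ,
\]
where the $B_k\in\R^n\otimes(\e^\perp)^{\otimes k}$ are independent Gaussian tensors. Put
\[
b=w_0\e-\sqrt{\xi_0}\,B_0,\qquad p=\frac b{|b|},\qquad P=I-pp^\top,\qquad D=\frac{P}{\sigma_1}+\frac{pp^\top}{\sigma_2},
\]
and let $\mathfrak F_0$ be the $\sigma$-algebra generated by $B_0$ and $B_1^\top p$. Define
\[
G(y)=D\Big(\sqrt{\xi_1}\,PB_1y+\sum_{k\ge2}\sqrt{\xi_k}\,B_ky^k\Big),\qquad
a(z)=D\Big(b+\frac{\sigma_1\sqrt n}{2}\,\tilde y-\sqrt{\xi_1}\,\langle p,B_1y\rangle p\Big).
\]
By \eqref{eq:xw} and (G1), w.h.p.
\begin{equation}\label{eq:residual}
|F(x)-w|\le|G(y)-a(z)|+C\varepsilon\sqrt n\qquad\text{for all }z\in\T_0 .
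\end{equation}

The vector $a=a(z)$ is $\mathfrak F_0$-measurable. Objects attached to a second candidate $z'$ carry a prime. We write $r=\langle y,y'\rangle$ and $s=\langle\tilde y,\tilde y'\rangle$. Both exceed $-\frac12$, because $z^\pm,z'^\pm$ are nonnegative and $\rho/(1-\rho)<\frac12$. Given $\mathfrak F_0$, the field $G$ is centered Gaussian, with
\begin{equation}\label{eq:cov}
{\rm Cov}\big(G(y),G(y')\big)=\theta_1(r)P+\theta_2(r)pp^\top .
\end{equation}
The purpose of the conditioning is that the correlation in the direction $p$, along which all the vectors $a$ have a large component, has no term linear in $r$.

By the law of large numbers, $|b|^2/(n\sigma_2^2)$ converges in probability to
\[
\frac1{\sigma_2^2}\Big(\frac{\sigma_1^2\rho}{4(1-\rho)}+\rho^d\Big)\le\frac43(0.1168+0.0323)<\frac15 .
\]
For fixed $z$, the variables $\langle p,B_1y\rangle$ and $\langle b,\tilde y\rangle$ are centered normal with variance at most one. Put $h=\langle p,\tilde y\rangle$. By Markov's inequality, w.h.p.\ at least half of the measure of $\T_0$ satisfies $\langle p,B_1y\rangle^2\le\log n$ and $nh^2\le\log n$. We further restrict $h$ to the most likely interval in a partition of $[-1,1]$ into intervals of length $\varepsilon$. Thus w.h.p.\ there is an $\mathfrak F_0$-measurable set $\T\subseteq\T_0$ with $\gamma(\T)\ge n^{-C}$, such that for $z,z'\in\T$,
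\begin{equation}\label{eq:T}
Pa=\frac{\sqrt n}{2}P\tilde y,\qquad \langle a,p\rangle^2\le\frac n5,\qquad nh^2\le\log n,\qquad |h-h'|\le\varepsilon .
\end{equation}
In particular $|a|^2\le n$. In the rest of this section we condition on such a value of $\mathfrak F_0$. All estimates are uniform in this value. Let $\nu$ be $\gamma$ conditioned on $\T$.

\begin{lemma}\label{lem:overlap}
For $r_0,s_0\in[-\frac12,1-\delta^3]$,
\[
(\nu\otimes\nu)\big\{r_0(r-r_0)\ge0,\ s_0(s-s_0)\ge0\big\}\le n^C\big(H(r_0)H(s_0)\big)^{n/4}.
\]
\end{lemma}

\begin{proof}
Let $\kappa_+,\alpha_+,\zeta_+$ belong to $r_0$, and $\kappa_-,\alpha_-,\zeta_-$ to $s_0$. Put $\lambda_\pm=(\alpha_\pm\zeta_\pm)^{-1/2}$. We have $\alpha_\pm\ge c\delta^3$ and $1\le\lambda_\pm\le n^C$. On $\R^2$, consider
\[
\psi(u,u')=\frac{\lambda_{{\rm sign}\,u}\lambda_{{\rm sign}\,u'}}{2\pi}
\exp\Big(-\sum_\pm\frac{(u^\pm)^2+(u'^\pm)^2-2\kappa_\pm u^\pm u'^\pm}{2\alpha_\pm}\Big).
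\]
Its integrals over the two quadrants with equal signs are $\frac12-\frac1{4\zeta_\pm}$. Its integral over each other quadrant is $\frac14(\zeta_+\zeta_-)^{-1/2}$. So its total integral is $1-\frac14(\zeta_+^{-1/2}-\zeta_-^{-1/2})^2\le1$.

We have $\langle z^+,z'^+\rangle=\frac n2(\rho+(1-\rho)r)+O(n\varepsilon)$, and likewise for the negative parts and $s$. On the event in question, $\kappa_+r\ge\kappa_+r_0$ and $\kappa_-s\ge\kappa_-s_0$. Since $n\varepsilon/\alpha_\pm=o(1)$, on this event
\[
\prod_i\psi(z_i,z_i')\ge n^{-C}(\lambda_+\lambda_-)^n(2\pi)^{-n}e^{-n}.
\]
The density of $\gamma\otimes\gamma$ on $\T\times\T$ is $(2\pi)^{-n}e^{-n+o(1)}$. Integrating and dividing by $\gamma(\T)^2$ gives the bound $n^C(\lambda_+\lambda_-)^{-n}$, as claimed.
\end{proof}

\subsection{Approximate solutions}

Put $t=\sqrt{1-\delta}$. Let $\mathfrak F_1$ be generated by $B_0,B_1,B_2$, and let $G_1$ be the part of $G$ with $k\le2$. Define
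\[
L(z)=\frac{\varphi_{\delta I}(a-tG(y))}{\varphi_I(a)},\qquad
L_1(z)=\E\{L(z)\mid\mathfrak F_1\}=\frac{\varphi_V(a-tG_1(y))}{\varphi_I(a)} .
\]
Here $V=\delta I+t^2\sigma_3^2D^2$ has eigenvalues in $[\frac14,1]$, by \eqref{eq:tails}. The weight $L(z)$ is negligible unless $F(x)$ is very close to $w$. Both $Z=\int L\,d\nu$ and $Z_1=\int L_1\,d\nu$ have mean one. Double integrals below are taken with respect to $\nu\otimes\nu$.

\begin{lemma}\label{lem:second}
For $0\le\tau\le1$,
\begin{equation}\label{eq:second}
\E\iint_{|r|\ge\tau}LL'\le n^Ce^{-n\tau^2/800},
\end{equation}
and the same holds for $L_1$. Moreover, for large $n$,
\begin{equation}\label{eq:diagonal}
\E\iint_{r\ge1-1/n}LL'\le\big(e^{0.3}/d\big)^{n/4}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $\varphi_I(a)\varphi_I(a')\,\E LL'$ is the joint density at $(a,a')$ of two standard Gaussian vectors with cross-covariance $\theta P+\tilde\theta pp^\top$, where $\theta=t^2\theta_1(r)$ and $\tilde\theta=t^2\theta_2(r)$. The same is true for $L_1$, with the terms in $r^k$, $k\ge3$, deleted from $\theta$ and $\tilde\theta$. In both cases $|\theta|\le t^2\theta_1(|r|)$, $|\tilde\theta|\le t^2\theta_2(|r|)$ and $\theta\ge-\frac12$.

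By \eqref{eq:T}, the coordinates orthogonal to $p$ contribute to $\E LL'$ the factor
\[
(1-\theta^2)^{-(n-1)/2}\exp\Big(\frac n4\,\frac{\theta(s-\theta)}{1-\theta^2}
+\frac n8\,\frac{\theta(h-h')^2}{1-\theta^2}-\frac n8\,\frac{\theta(h^2+h'^2)}{1+\theta}\Big),
\]
and the last two terms in the exponent are $O(\log n)$. With $u=\langle a,p\rangle$, the coordinate along $p$ contributes
\[
(1-\tilde\theta^2)^{-1/2}\exp\frac{2\tilde\theta uu'-\tilde\theta^2(u^2+u'^2)}{2(1-\tilde\theta^2)}
\le\delta^{-1/2}\exp\Big(\frac n5\,\frac{|\tilde\theta|}{1+|\tilde\theta|}\Big).
\]
Hence $\E LL'\le n^Ce^{n\Lambda/4}$, and likewise for $L_1$.

Round $r$ and $s$ toward zero to multiples $r_0,s_0$ of $\delta^3$ that are at most $1-\delta^3$. As a function of $(r,s)$, $\Lambda$ has Lipschitz constant $O(\delta^{-2})$, so it changes by $O(\delta)$. By Lemma \ref{lem:overlap}, each of the at most $n^C$ pairs $(r_0,s_0)$ contributes at most $n^Ce^{n\Psi/4}$. Now apply the two parts of Lemma \ref{lem:Psi}.
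\end{proof}

By itself, \eqref{eq:second} shows only that $Z\ge\frac12$ with probability at least $n^{-C}$. To reach high probability, we first treat the smoother variable $Z_1$ by a concentration argument of Talagrand \cite[Section 2.2]{Talagrand}. We then use the fact that the correlations of $G-G_1$ are $O(|r|^3)$.

\begin{lemma}\label{lem:Z}
With high probability, $Z_1\ge\exp(-n^{0.26})$ and $Z\ge Z_1/2$.
\end{lemma}

\begin{proof}
Regard $L_1$ as a function of the standard Gaussian vector $\Gamma=(PB_1,B_2)$. Let $\mathbb G$ be the set of $\Gamma$ for which
\[
Z_1\ge\frac12,\qquad \iint_{|r|\ge n^{-0.49}}L_1L_1'\le\frac1n,\qquad \sup_y|G_1(y)|\le C\sqrt n .
\]
The first condition has probability at least $n^{-C}$, by the Paley--Zygmund inequality and Lemma \ref{lem:second} with $\tau=0$. The other two fail with probability smaller than any power of $1/n$, by Lemma \ref{lem:second} and (G1). By (G2), w.h.p.\ $\Gamma=\Gamma^*+\Delta$ with $\Gamma^*\in\mathbb G$ and $|\Delta|\le\log n$.

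Mark quantities evaluated at $\Gamma^*$ by a star. Put $d\mu=L_1^*\,d\nu/Z_1^*$ and $v=V^{-1}(a-tG_1^*(y))$, so that $|v|\le C\sqrt n$. Write $\Delta=(\Delta_1,\Delta_2)$ and
\[
\Delta(y)=G_1(y)-G_1^*(y)=D\big(\sqrt{\xi_1}\,\Delta_1y+\sqrt{\xi_2}\,\Delta_2y^2\big).
\]
Expanding the exponent of $\varphi_V$ and applying Jensen's inequality, we get
\[
\log Z_1\ge\log Z_1^*+t\int\langle v,\Delta(y)\rangle\,d\mu-C|\Delta|^2 .
\]
The integral is a linear functional of $\Delta$ whose squared norm is at most
\[
\iint(\xi_1r+\xi_2r^2)\langle Dv,Dv'\rangle\,d\mu\,d\mu\le Cn\iint|r|\,d\mu\,d\mu\le Cn^{0.51}.
\]
So $\log Z_1\ge-Cn^{0.255}\log n$, which proves the first claim.

Next, $\varphi_I(a)\varphi_I(a')\,\E\{LL'\mid\mathfrak F_1\}$ is a centered Gaussian density on $\R^{2n}$, evaluated at $(a-tG_1(y),a'-tG_1(y'))$. Its covariance has diagonal blocks $V$ and off-diagonal blocks of operator norm at most $|r|^3$. On the event $\sup_y|G_1(y)|\le C\sqrt n$, we thus have, for $|r|\le n^{-0.35}$,
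\[
\E\{LL'\mid\mathfrak F_1\}=e^{O(n|r|^3)}L_1L_1'=(1+o(1))L_1L_1' .
\]
Therefore, on this event,
\[
{\rm Var}(Z\mid\mathfrak F_1)\le o(1)Z_1^2+\E\Big\{\iint_{|r|\ge n^{-0.35}}LL'\ \Big|\ \mathfrak F_1\Big\}.
\]
By \eqref{eq:second}, the last term has mean at most $n^C\exp(-n^{0.3}/800)$. By the first claim it is $o(Z_1^2)$ w.h.p. Chebyshev's inequality gives the second claim.
\end{proof}

\subsection{Exact solutions}

\begin{theorem}\label{thm:many}
If $m\ge4$, then $\#\X\ge(0.9\,d^{1/4})^n$ with high probability.
\end{theorem}

\begin{proof}
For $z\in\T$, let $S$ be the support of $x$ and let $\mathbb W$ be the tangent space of $\Sigma_S$ at $x$. Write $\widehat F=(F_i)_{i\in S\setminus\{n\}}$, and let $J$ be the restriction to $\mathbb W$ of the derivative of $\widehat F$ at $x$. This is a square matrix. Call $z$ \emph{good} if $|a-tG(y)|\le n^{-9}$ and the least singular value of $J$ is at least $n^{-2}$.

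We first show that the good candidates carry most of $Z$. If the first condition fails, then $L(z)\le\delta^{-n/2}e^{n/2-n^2/2}\le e^{-n}$. For the second condition, let $Q$ be the projection onto $\{\e,y\}^\perp=\{\e,x\}^\perp$. A unit vector $v\in\mathbb W$ satisfies $v\perp x$ and $\langle v,\e\rangle^2\le\#S/n$. Hence
\[
|Qv|^2=1-\frac{\langle v,\e\rangle^2}{1-\langle x,\e\rangle^2}\ge1-\frac{1}{2(1-\rho)}-o(1)\ge\frac14 .
\]
Express the slices of $\A$ in an orthonormal basis that contains $\e$ and $y$. Let $\Xi$ be the Gaussian matrix given by $(\Xi v)_i=\langle\A_i,v\otimes y^{\otimes(d-1)}\rangle$ for $v\in\{\e,y\}^\perp$. Since $d\ge3$, both $\mathfrak F_1$ and $L(z)$ are determined by the other coordinates of $\A$. The derivative of $F$ at $x$ equals $\langle x,y\rangle^{d-1}\,\Xi Q$ plus a function of those coordinates. Given them, the rows of $J$ are therefore independent Gaussian vectors with covariance at least $cI$.

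If the least singular value of $J$ is below $n^{-2}$, then some row lies within $n^{-3/2}$ of the span of the others. This has conditional probability at most $Cn^{-1/2}$. So the integral of $L$ over these $z$ has mean at most $Cn^{-1/2}Z_1$ given $\mathfrak F_1$. With Lemma \ref{lem:Z}, we obtain w.h.p.
\begin{equation}\label{eq:good}
\int_{\rm good}L\,d\nu\ge\tfrac14\exp(-n^{0.26}).
\end{equation}

We next correct a good candidate. By (G1), w.h.p.\ the first two derivatives of $F$ have norm at most $C\sqrt n$ on the ball of radius two, and \eqref{eq:residual} holds. For good $z$ we then have $|F(x)-w|\le Cn^{-9}$, and $w$ vanishes on $S$. The map $v\mapsto v-J^{-1}\widehat F(x+v)$ moves the origin by $O(n^{-7})$. On the ball of radius $n^{-6}$ in $\mathbb W$, its Lipschitz constant is $O(n^{-7/2})$. So it has a fixed point $v$ in this ball, and $\widehat F(x+v)=0$. By \eqref{eq:T0}, $x_i\ge n^{-4}$ on $S$ and $w_i\ge cn^{-3}$ off $S$. Hence $x+v$ is positive on $S$, and $F_i(x+v)>0$ off $S$. Its normalization is a point of $\X$ within $2n^{-6}$ of $x$.

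Partition the good candidates into at most $\#\X$ classes according to this point. Two candidates in the same class have $r\ge1-1/n$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_{\rm good}L\,d\nu\Big)^2\le\#\X\iint_{r\ge1-1/n}LL' .
\]
Now \eqref{eq:good}, \eqref{eq:diagonal} and Markov's inequality give $\#\X\ge d^{n/4}e^{-0.075n-o(n)}$ w.h.p. Since $e^{-0.075}>0.9$, the theorem follows.
\end{proof}

\section{$Q$ tensors for stochastic complementarity problems}\label{sec:Q}

\subsection{An anti-concentration lemma}

It remains to exclude cancellation in \eqref{eq:degree}. The sum has exponentially many terms, but they are functions of only $n^d$ Gaussian variables. We show that the signs of the few smallest values $F_n(x)$ behave like fair coins, even given the contribution of all other points. The conclusion then follows as in Erd\H{o}s's solution of the Littlewood--Offord problem \cite{Erdos}.

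\begin{lemma}\label{lem:anti}
Fix $0<\eta<1$. For each $n$, let $\X$ be a deterministic set of $K$ unit vectors in $\R^n_+$, with signs $\chi(x)=\pm1$. Let $f(x)=\langle A,x^{\otimes d}\rangle$ with $A$ standard Gaussian, and $N=\sum_x\chi(x)1_{\{f(x)>0\}}$. Suppose that $K\to\infty$ and
\[
\Delta:=\frac1K\sum_{\substack{x,x'\in\X\\ 0<|x-x'|<\eta}}\min\Big(1,\frac1{K|x-x'|}\Big)\to0 .
\]
Then $\sup_k\PP\{N=k\}\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the common directions.} Put $v_x=x^{\otimes d}$. Since $0\le\langle x,x'\rangle\le1$, we have $|v_x-v_{x'}|\ge|x-x'|$. The matrix $K^{-1}\sum v_xv_x^\top$ has trace one. Let $\Pi$ project onto its eigenspaces with eigenvalues larger than $\tau^2$, so that $\Pi$ has rank at most $\tau^{-2}$. With $u_x=v_x-\Pi v_x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tau}
\sum_{x'}|\langle u_x,v_{x'}\rangle|=\sum_{x'}|\langle u_x,u_{x'}\rangle|\le\tau K\qquad(x\in\X).
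\end{equation}
Let $\X_0=\{x:|u_x|\ge\eta/8\}$. Cover the unit ball of the range of $\Pi$ by at most $(9/\eta)^{1/\tau^2}$ balls of radius $\eta/4$. This splits $\X\setminus\X_0$ into as many classes of diameter less than $\eta$. At most $K+K^2\Delta$ ordered pairs of points have distance less than $\eta$. Hence
\[
\big(\#(\X\setminus\X_0)\big)^2\le(9/\eta)^{1/\tau^2}(K+K^2\Delta).
\]
We let $\tau\to0$ so slowly that $\#\X_0=(1-o(1))K$.

Fix $M\ge1$, and put $\lambda=M/K$ and $\J=\{x\in\X_0:|f(x)|<\lambda\}$. Then $\E\#\J\le M$. Implied constants below may depend on $M$ and $\eta$. Given $f(x)$, the variance of $f(x')$ is $1-\langle x,x'\rangle^{2d}\ge|x-x'|^2/2$. So, for $x\ne x'$ and any set $U\subset\R$ of measure $\ell$,
\begin{equation}\label{eq:twopoint}
\PP\{|f(x)|<\lambda,\ f(x')\in U\}\le\lambda\min\big(1,\ell/|x-x'|\big).
\end{equation}

\emph{Step 2: the set $\J$ is large.} We claim that, for every $j$,
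\begin{equation}\label{eq:large}
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\{\#\J\le j\}=0 .
\end{equation}
Fix $B>0$. Let $\X_1=\{x\in\X_0:|\langle A,\Pi v_x\rangle|\le B\}$ and $Y=\#(\J\cap\X_1)$. By Markov's inequality, $\#\X_1\ge K/3$ with probability at least $1-2/B^2$ for large $n$. Given $\Pi A$, each $f(x)$ with $x\in\X_1$ is normal, with mean in $[-B,B]$ and variance in $[\eta^2/64,1]$. So $\mu=\E\{Y\mid\Pi A\}$ is $O(1)$, and $\mu\ge c_{B,\eta}M$ when $\#\X_1\ge K/3$.

If $x,x'\in\X_1$ and $|\langle u_x,u_{x'}\rangle|\le\sqrt\tau$, then the conditional probability that both lie in $\J$ is $1+o(1)$ times the product of the two probabilities. By \eqref{eq:tau}, at most $\sqrt\tau K^2$ pairs have $|\langle u_x,u_{x'}\rangle|>\sqrt\tau$. By \eqref{eq:twopoint}, the expected number of such pairs of distinct points in $\J$ is $O(\Delta+\sqrt\tau)$. Thus ${\rm Var}(Y\mid\Pi A)$ is at most $\mu$ plus a nonnegative variable of mean $o(1)$. By Chebyshev's inequality, the upper limit in \eqref{eq:large} is at most $2/B^2$. As $B$ is arbitrary, \eqref{eq:large} holds.

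\emph{Step 3: changing one sign.} For $x\in\X_0$, define
\[
R_xA=A-2f(x)\,u_x/|u_x|^2 .
\]
Since $\langle u_x,v_x\rangle=|u_x|^2$, this is a linear involution that replaces $f(x)$ by $-f(x)$. It preserves Lebesgue measure. Let $E_x$ be the event that $x\in\J$ and that, for every $x'\ne x$, the values of $f(x')$ at $A$ and at $R_xA$ lie in the same component of $\R\setminus\{-\lambda,0,\lambda\}$. This event is invariant under $R_x$.

If $x\in\J$, then $R_x$ changes $f(x')$ by $O(\lambda|\langle u_x,v_{x'}\rangle|)$. Apply \eqref{eq:twopoint} with $U$ a neighborhood of $\{-\lambda,0,\lambda\}$ of this size, and use \eqref{eq:tau} for the pairs at distance at least $\eta$. We obtain
\begin{equation}\label{eq:clean}
\sum_{x\in\X_0}\PP\big(\{x\in\J\}\setminus E_x\big)=O(\Delta+\tau)=o(1).
\end{equation}
Also, $|R_xA|^2-|A|^2=O(\lambda(1+|\langle A,u_x\rangle|))$ if $x\in\J$. Given such a value of $f(x)$, the variable $\langle A,u_x\rangle$ is normal with bounded mean and variance. Hence the restriction of the Gaussian measure to $E_x$ differs from its image under $R_x$ by $O(\lambda^2)$ in total variation. The sum of these errors over $x$ is $o(1)$.

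\emph{Step 4: a binomial law.} Let $N_0=\#\{x\in\J:\chi(x)f(x)>0\}$ and
\[
P(k,j,i)=\PP\{N-N_0=k,\ \#\J=j,\ N_0=i\}.
\]
On $E_x$, the map $R_x$ preserves $\J$ and $N-N_0$. It lowers $N_0$ by one if $\chi(x)f(x)>0$, and raises it by one if $\chi(x)f(x)<0$. Summing over $x$ and using Step 3, we get, for fixed $0\le i<j$,
\[
\sum_k\big|(i+1)P(k,j,i+1)-(j-i)P(k,j,i)\big|=o(1).
\]
By induction on $i$, $\sum_k|P(k,j,i)-\binom jiP(k,j,0)|=o(1)$. In particular, $\sum_kP(k,j,0)=2^{-j}\PP\{\#\J=j\}+o(1)$. Therefore, uniformly in $k$,
\[
\PP\{N=k,\ \#\J=j\}=\sum_iP(k-i,j,i)\le2^{-j}\binom j{\lfloor j/2\rfloor}\PP\{\#\J=j\}+o(1).
\]
Since $\E\#\J\le M$, we may sum over $j$. This gives
\[
\limsup_{n\to\infty}\sup_k\PP\{N=k\}\le\limsup_{n\to\infty}\E(1+\#\J)^{-1/2}.
\]
By \eqref{eq:large}, the right-hand side tends to zero as $M\to\infty$.
\end{proof}

\subsection{Solvability for orders at least four}

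\begin{theorem}\label{thm:main}
Fix $m\ge4$, and let $\A\in T_{m,n}$ have independent standard normal entries. Then $\A$ is almost surely an $R_0$ tensor, and
\[
\lim_{n\to\infty}\ \sup_{k\in\mathbb Z}\PP\{\deg\A=k\}=0 .
\]
In particular, $|\deg\A|\to\infty$ in probability, and the probability that $\A$ is a strong $Q$ tensor tends to one.
\end{theorem}

\begin{proof}
Since $d\ge3$, we have $(0.9\,d^{1/4})^2=0.81\sqrt d>(1+\sqrt d)/2$. Choose $\beta<1$ close to one and $\eta>0$ small, so that
\[
(0.9\,d^{1/4})^{1+\beta}>e^{C\eta}\,\frac{1+\sqrt d}{2},
\]
where $C$ is the constant of Lemma \ref{lem:pairs}. Let $\X$ be the set of almost complementary vectors, and $K=\#\X$. As $\min(1,u)\le u^\beta$, the quantity $\Delta$ of Lemma \ref{lem:anti} satisfies
\[
\Delta\le K^{-1-\beta}\sum_{0<|x-x'|<\eta}|x-x'|^{-\beta}.
\]
By Theorem \ref{thm:many}, Lemma \ref{lem:pairs} and Markov's inequality, w.h.p.\ $K\ge n$ and $\Delta\le1/n$. This event depends only on $\A_1,\dots,\A_{n-1}$. Lemma \ref{lem:anti} holds along every sequence of signed sets with these two properties, so it holds uniformly over them. Condition on $\A_1,\dots,\A_{n-1}$ and apply it to \eqref{eq:degree} with $A=\A_n$. This proves the limit. The last assertion follows from Theorem \ref{thm:gowda}.
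\end{proof}

\begin{corollary}\label{cor:main}
Fix $m\ge4$ and $k\ge1$, and let $\A(\omega)\in T_{m,n}$ be a Gaussian tensor. There is an event of probability $1-o(1)$, depending only on $\A(\omega)$, on which the following statements hold.
\begin{enumerate}[{\rm(a)}]
\item For arbitrary $\mathcal B_j(\omega)\in T_{j,n}$ and $q(\omega)\in\R^n$, which may depend on $\A(\omega)$, the problem
\[
\min\Big(x,\ \A(\omega)x^{m-1}+\sum_{j=2}^{m-1}\mathcal B_j(\omega)x^{j-1}+q(\omega)\Big)=0
\]
has a nonempty compact solution set.
\item For almost every $q\in\R^n$, ${\rm TCP}(\A(\omega),q)$ has at least $k$ solutions.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the event that $\A$ is an $R_0$ tensor with $|\deg\A|\ge k$. Then (a) is Theorem \ref{thm:gowda}. By Sard's theorem on each face of $\R^n_+$, for almost every $q$ all solutions are strictly complementary and are regular zeros of $\min(x,F(x)+q)$. Their local degrees are $\pm1$. These add up to $\deg\A$, by the homotopy in the proof of \cite[Theorem 3.1]{Gowda}. This gives (b).
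\end{proof}

\subsection{The matrix case}

For $m=2$, a first moment computation, in the spirit of \cite{Megiddo}, gives the opposite conclusion.

\begin{proposition}\label{prop:matrix}
A matrix $A\in\R^{n\times n}$ with independent standard normal entries is a $Q$ matrix with probability at most $4/\sqrt n$.
\end{proposition}

\begin{proof}
Take $q=-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. A solution has a support $S$ of size $k\ge1$. It satisfies $x_S=A_{SS}^{-1}\mathbf 1>0$, and $(Ax)_i\ge1$ for $i\notin S$. The law of $A_{SS}^{-1}\mathbf 1$ is invariant under rotations. So this vector is positive with probability $2^{-k}$, independently of its norm. The norm has the law of $\sqrt k/|g|$ with $g$ standard normal, because the norm of a column of $A_{SS}^{-1}$ is the reciprocal of the distance from one row of $A_{SS}$ to the span of the others.

By log-concavity, the standard normal tail at $u\ge0$ is at most $\frac12\exp(-u\sqrt{2/\pi})$. Hence $S$ supports a solution with probability at most
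\[
2^{-n}\,\E\exp\Big(-\sqrt{\frac2\pi}\,\frac{n-k}{\sqrt k}\,|g|\Big)\le2^{-n}\min\Big(1,\frac{\sqrt k}{n-k}\Big)\le2^{-n}\,\frac{2\sqrt n}{n-k+1}.
\]
Since $\sum_k2^{-n}\binom nk/(n-k+1)\le2/(n+1)$, the result follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Gaussian tensors of every order are stochastic $R_0$ tensors, but the order decides whether their realizations have solutions. In high dimension almost no matrix is a $Q$ matrix, while almost every tensor of a fixed order $m\ge4$ is a strong $Q$ tensor. The tensors of degree one, which include all $R$ tensors and hence all strictly copositive tensors \cite{Gowda}, make up a vanishing proportion of these.

The assumption $m\ge4$ enters in Section \ref{sec:many}, through \eqref{eq:tails} and the terms of $G$ of degree at least three, and in the comparison of exponents in Theorem \ref{thm:main}. Lemmas \ref{lem:degree}, \ref{lem:pairs} and \ref{lem:anti} hold for all orders. We close with some open questions.
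\begin{enumerate}[(a)]
\item Does Theorem \ref{thm:main} hold for $m=3$? By its proof, it would suffice to show that $\#\X\ge b^n$ w.h.p.\ for some $b>0$ with $b^2>(1+\sqrt2)/2$.
\item Is $|\deg\A|$ typically exponentially large, and does $\deg\A$ have a limit law after scaling?
\item Does the theorem hold for symmetric Gaussian tensors, or for independent entries that are not Gaussian?
\item Can a solution of a typical problem be found in time polynomial in $n$?
\end{enumerate}

\end{document}
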